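# Identifying a Random Diffusion Coefficient from One Solution with an Unobserved Source of Known Mean and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the identification of a random, scalar or matrix-valued, coefficient in a $d$-dimensional elliptic equation from one realization of the solution, measured throughout the domain. The source is not observed. It has known mean and covariance, is a series in independent sub-Gaussian variables with bounded densities, and has a Sobolev order that gives the flux $s$ derivatives. We introduce a convex, source-free version of the modified output least-squares functional. Its minimizers converge almost surely to the realized coefficient whenever the admissible set has $L^\infty$ metric entropy $o(\eta^{-d/s})$, whatever the dependence between coefficient and source. On bounded subsets of $C^\alpha$ with $\alpha>s$, the recovery is Hölder stable. For centered Gaussian sources and matrix-valued coefficients, the entropy condition cannot be relaxed to $O(\eta^{-d/s})$. The same is true for scalar coefficients if $d=1$, and on a ball the exponent $d/s$ remains optimal for them if $s>d$. The functional can be minimized by projected stochastic approximation with simulated sources.

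**2020 Mathematics Subject Classification** 35R30, 35R60, 62G05, 62L20, 65J22

## 1 Introduction

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $a$ and $f$ be random fields on a common probability space $(\Omega,\mathscr F,\mathbb P)$. We write $u(a,f)$ for the solution of

$$-\nabla\cdot(a(\omega,x)\nabla u(\omega,x))=f(\omega,x)\ \text{ in } D,\qquad u(\omega,x)=0\ \text{ on }\partial D. \tag{1}$$

In groundwater flow, for instance, the head $u$ can be measured and the transmissivity $a$ is sought, while the recharge $f$ is often known only statistically.

Hawks, Jadamba, Khan, Sama, and Yang [14] estimate a deterministic $a$ by applying stochastic approximation to a regularization of the modified output least-squares (MOLS) functional

$$\frac12\,\mathbb E\int_D a\,\nabla(u(a,f_\omega)-z_\omega)\cdot\nabla(u(a,f_\omega)-z_\omega)\,dx, \tag{2}$$

which is convex in $a$ [12]. They pose the identification of a random coefficient as the next problem, and it was taken up in [10, 15]. These formulations compare the measured state $z_\omega$ with a state computed from the source at the same $\omega$. The realized source must therefore be available.

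Our objective is to recover the realization $a(\omega,\cdot)$ from $u(\omega,\cdot)$ alone. Every coefficient $b$ explains this measurement exactly, with the source $-\nabla\cdot(b\nabla u)$, so the question is whether the statistics of $f$ single out the true coefficient. We show that the answer depends on how the complexity of the admissible set compares with that of the source. For sources of order $s$, as specified by $(A_1)$ and $(A_2)$ below, we prove the following.

1. If the admissible set has $L^\infty$ metric entropy $o(\eta^{-d/s})$, then, outside a single null set of sources, every admissible coefficient is recovered by minimizing a convex functional. No independence between $a$ and $f$ is required. On bounded subsets of $C^\alpha$, $\alpha>s$, the recovery is Hölder stable under $H^1$ data errors (Theorem 2).
2. For every centered Gaussian source of order $s$, identification fails on some sets of matrix coefficients that have entropy $O(\eta^{-d/s})$ and are bounded in $C^\alpha$, for any prescribed $\alpha<s$. The exponent $d/s$ is also optimal for scalar coefficients if $d=1$, or if $D$ is a ball and $s>d$ (Theorem 3).
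3. Under $(A_1)$ alone, which puts no structure on the covariance beyond nondegeneracy, two distinct bounded measurable elliptic coefficients give mutually singular solution laws (Corollary 1).

We briefly review related work. For a known positive source, Bonito, Cohen, DeVore, Petrova, and Welper [8] prove stability for scalar coefficients. Bal and Uhlmann [4] recover matrix coefficients from several controlled solutions. Alberti, Sanna, and Santacesaria [1] show that, in several boundary inverse problems, one known random input identifies every member of a finite-dimensional class. Cârstea [9] determines the law of a random coefficient from the law of the full Dirichlet-to-Neumann map.

Single realizations with unobserved noise have been used for deformed isotropic fields [3], parabolic equations [2], and random scattering [16]. These works exploit a specific local or high-frequency structure of Gaussian noise. For white-noise forcing and smooth coefficients, Bolin and Kirchner [7] characterize when two Whittle–Matérn laws are singular. The closest method is that of Rayas, Anguluri, and Dasarathy [18]. They observe that, on a finite network with unobserved injections of known covariance, the Gaussian negative log-likelihood is convex, and they estimate the network from many independent samples. To our knowledge, neither the functional below nor the threshold for a single sample has appeared before.

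Section 2 introduces the functional and shows that it separates any two coefficients. Section 3 contains the identification theorem, and Section 4 its converse. Section 5 gives a stochastic approximation scheme, and Section 6 lists open questions.

## 2 A Source-Free MOLS Functional

### 2.1 Optimization Formulation

Let $V=H_0^1(D)$, with norm $\|\nabla v\|_{L^2}$. Fix $0<k_0<k_1$ and set $\Lambda=k_1/k_0$. Let $\mathbb M$ be the set of measurable symmetric matrix fields with $k_0I\le a\le k_1I$. Scalar coefficients are identified with multiples of $I$. For a bounded symmetric field $h$, define $A_h:V\to V^*$ by
$$\langle A_hv,w\rangle=\int_Dh\nabla v\cdot\nabla w\,dx,$$
so that $u(a,f)=A_a^{-1}f$. We denote the law of the source by $\mu$ and assume:

$(A_1)$ $f=\bar f+S\xi$, where $\bar f\in V^*$ and $S:\ell^2\to V^*$ is Hilbert–Schmidt with dense range. The variables $\xi_j$ are independent, with mean zero and variance one. For some $\kappa>0$, they satisfy $\mathbb E\exp(\xi_j^2/\kappa^2)\le2$ and have densities bounded by $\kappa$.

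Gaussian and uniform variables both qualify. The covariance of $f$ is $\Gamma=SS^*:V\to V^*$.

For $\varepsilon>0$, $a\in\mathbb M$, and data $z\in V$, define

$$J_\varepsilon(a,z)=q_\varepsilon(a,z)+\Psi_\varepsilon(a), \tag{3}$$

where

$$q_\varepsilon(a,z)=\big\langle A_az-\bar f,(\Gamma+\varepsilon A_a)^{-1}(A_az-\bar f)\big\rangle,$$

$$\Psi_\varepsilon(a)=\operatorname{tr}\psi(\varepsilon^{-1}S^*A_a^{-1}S),\qquad \psi(x)=2\log(1+x)-\frac{x}{1+x}.$$

The function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(x)\ge x/(1+x)$. The functional depends on $\mu$ only through $\bar f$ and $\Gamma$.

Completing the square gives

$$q_\varepsilon(a,z)=\min_{t\in\ell^2}\Big\{|t|^2+\frac1\varepsilon\int_Da\nabla(u_t-z)\cdot\nabla(u_t-z)\,dx\Big\},\qquad u_t=u(a,\bar f+St).$$

Thus $q_\varepsilon$ is the misfit in (2) with the source eliminated, as in variable projection [13]. The term $\Psi_\varepsilon$ removes the resulting bias. The optimal state is

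$$y=z-\varepsilon w,\qquad w=(\Gamma+\varepsilon A_a)^{-1}(A_az-\bar f),$$

and we set

$$g_{a,z}(h)=\frac1\varepsilon\int_Dh\nabla(z+y)\cdot\nabla(z-y)\,dx. \tag{4}$$

### 2.2 Convexity and Derivative Formulas

Given $a,b\in\mathbb M$, put $h=b-a$ and equip $V$ with the inner product $(v,w)_a=\langle A_av,w\rangle$. Taking adjoints in this inner product, define

$$R=\varepsilon^{-1/2}A_a^{-1}S,\quad K=RR^*,\quad E=(I+K)^{-1},\quad \Pi=KE=I-E,\quad H=A_a^{-1}A_h.$$

Then $\Gamma+\varepsilon A_a=\varepsilon A_a(I+K)$. The operator $\Pi$ is trace class, with $0\le\Pi\le I$. The operator $H$ is self-adjoint, with $\Lambda^{-1}\le I+H\le\Lambda$. We measure the separation of $a$ and $b$ by

$$\Delta=\Delta_\varepsilon(a,b)=\operatorname{tr}(H\Pi H).$$

**Lemma 1** *Let $(A_1)$ hold. For $a,b\in\mathbb M$ and $z\in V$,*

$$q_\varepsilon(b,z)=q_\varepsilon(a,z)+g_{a,z}(h)+\langle A_hy,(\Gamma+\varepsilon A_b)^{-1}A_hy\rangle, \tag{5}$$

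$$\Psi_\varepsilon(b)\ge\Psi_\varepsilon(a)-\operatorname{tr}((\Pi+\Pi^2)H)+\frac{\Delta}{2\Lambda^4}, \tag{6}$$

$$\mathbb E\,g_{a,u(a,f)}(h)=\operatorname{tr}((\Pi+\Pi^2)H). \tag{7}$$

*In particular, $J_\varepsilon(\cdot,z)$ is convex on $\mathbb M$.*

*Proof* Put $L=\Gamma+\varepsilon A_b$ and $p=A_bz-\bar f$. Then

$$\langle p,L^{-1}p\rangle=2\langle p,w\rangle-\langle Lw,w\rangle+\langle p-Lw,L^{-1}(p-Lw)\rangle .$$

Here $p-Lw=A_hy$, and the first two terms add up to $q_\varepsilon(a,z)+\langle A_h(z+y),w\rangle$. This proves (5).

Next, let $\varphi(t)=\Psi_\varepsilon(a+th)=\operatorname{tr}\psi(R^*I_t^{-1}R)$, where $I_t=I+tH$. Since $x\psi'(x)=\frac{x}{1+x}+(\frac{x}{1+x})^2$,

$$\varphi'(0)=-\operatorname{tr}(\psi'(R^*R)R^*HR)=-\operatorname{tr}((\Pi+\Pi^2)H).$$

The same formula at the base point $a+th$ reads

$$\varphi'(t)=-\operatorname{tr}((\Pi_t+\Pi_t^2)H_t),\qquad \Pi_t=(K+I_t)^{-1}K,\quad H_t=I_t^{-1}H.$$

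Differentiating at $t=0$ gives

$$\varphi''(0)=\operatorname{tr}((\Pi+\Pi^2)H^2)+\operatorname{tr}\big((EH\Pi+EH\Pi^2+\Pi EH\Pi)H\big).$$

Each term has the form $\operatorname{tr}(B_1HB_2H)$ with $B_1,B_2\ge0$ and is therefore nonnegative. Hence $\varphi''(0)\ge\operatorname{tr}(\Pi H^2)$. We apply this at $a+th$ and use $\Pi_t=I_t^{-1}R(I+R^*I_t^{-1}R)^{-1}R^*$ to obtain

$$\varphi''(t)\ge\operatorname{tr}(\Pi_tH_t^2)=\operatorname{tr}\big(R(I+R^*I_t^{-1}R)^{-1}R^*H^2I_t^{-3}\big)\ge\Lambda^{-4}\Delta .$$

The last step uses $\Lambda^{-1}\le I_t\le\Lambda$, the fact that $I_t$ commutes with $H$, and $R(I+R^*R)^{-1}R^*=\Pi$. Taylor's formula gives (6).

Finally, let $z=u(a,f)$. Then $\varepsilon^{-1/2}(z-y)=ER\xi$ and
$$\hat y:=\varepsilon^{-1/2}y=\varepsilon^{-1/2}A_a^{-1}\bar f+\Pi R\xi .$$
Consequently,

$$g_{a,z}(h)=2\xi\cdot Y+\xi\cdot W\xi,\qquad Y=R^*EH\hat y=\beta+T\xi, \tag{8}$$

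where $\beta\in\ell^2$ is deterministic, and $T=R^*EH\Pi R$ and $W=R^*EHER$ are trace class. Forms in $\xi$ are understood as $L^2$ limits of their truncations. Since $\operatorname{tr}T=\operatorname{tr}(\Pi^2H)$ and $\operatorname{tr}W=\operatorname{tr}((\Pi-\Pi^2)H)$, (7) follows.

By (5) and (6), $J_\varepsilon(\cdot,z)$ has a supporting affine function at every point of $\mathbb M$, so it is convex. □

### 2.3 Separation of Two Coefficients

Below, $c$ and $C$ denote positive constants that may change from line to line. We use two results of Rudelson and Vershynin, whose constants depend only on $\kappa$. Both pass from finite to infinite sequences by approximation.

First, the Hanson–Wright inequality [19] and the sub-Gaussian tail bound give, for trace class $Q$ and $v\in\ell^2$,

$$\mathbb P\big(|\xi\cdot Q\xi-\operatorname{tr}Q+v\cdot\xi|>x\big)\le4\exp\Big(-c\min\Big\{\frac{x^2}{\|Q\|_{HS}^2+|v|^2},\frac{x}{\|Q\|}\Big\}\Big). \tag{9}$$

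Second, if $v_1,\dots,v_m$ are orthonormal in $\ell^2$, then $(v_i\cdot\xi)_{i\le m}$ has a density bounded by $C^m$ [20].

The norm of $T$ in (8) need not stay bounded as $\varepsilon\to0$, so (9) alone is insufficient. The next lemma needs only the eigenvalues of $T$.

**Lemma 2** *Let $0<\theta\le1$ and $\beta\in\ell^2$. Let $T$ be a trace class operator whose eigenvalues $\lambda_i$, counted with algebraic multiplicity, lie in $[-\Lambda,\Lambda]$ and satisfy $\sum\lambda_i^2\le\Delta$. Set $Y=\beta+T\xi$ and*
$$Z=2\xi\cdot Y-2\operatorname{tr}T+\Lambda^{-1}|Y|^2 .$$
*Then $\mathbb P(Z<-\theta\Delta)\le Ce^{-c\Delta}$, where $c$ and $C$ depend only on $\theta$, $\Lambda$, and $\kappa$.*

*Proof* Let $M\ge\max\{2\Lambda,4/\theta\}$ be a constant to be fixed below. Let $\sigma_1,\dots,\sigma_m$ be the singular values of $T$ that exceed $M$, and let $P$ be the orthogonal projection onto the span of the corresponding left singular vectors. Put

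$$T_2=(I-P)T,\quad Y_1=PY,\quad Y_2=(I-P)Y,\quad X=\sum_{i\le m}\log\frac{2\sigma_i}{M},$$

and $\Sigma=\mathbb E|Y_2|^2=|(I-P)\beta|^2+\|T_2\|_{HS}^2$. Note that $\|T_2\|\le M$ and $m\le2X$.

We first compare the traces of $T$ and $T_2$, using standard properties of Fredholm determinants [22]. Let $t=1/(2M)$. Lidskii's theorem gives
$$\log\det(I+tT)=\sum_i\log(1+t\lambda_i)\ge t\operatorname{tr}T-t^2\Delta.$$
On the other hand, $I+tT=(I+tT_2)(I+t(I+tT_2)^{-1}PT)$ and $\|(I+tT_2)^{-1}\|\le2$. Hence

$$\det(I+tT)\le\exp\Big(t\operatorname{tr}T_2+\frac{t^2}2\|T_2\|_{HS}^2\Big)\prod_{i\le m}(1+2t\sigma_i).$$

The product is at most $e^X$, and therefore

$$2\operatorname{tr}T\le2\operatorname{tr}T_2+\frac{\theta\Delta}4+\frac{\Sigma}{2\Lambda}+4MX. \tag{10}$$

The variable $Z_2=2\xi\cdot Y_2-2\operatorname{tr}T_2+\Lambda^{-1}|Y_2|^2$ has mean $\Sigma/\Lambda$. Its quadratic and linear parts satisfy $\|Q\|\le3M^2$ and $\|Q\|_{HS}^2+|v|^2\le16M^2\Sigma$. Two applications of (9) show that, outside an event of probability $Ce^{-c\Delta}$,

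$$Z_2\ge\frac{\Sigma}{2\Lambda}-\frac{\theta\Delta}4,\qquad |P\xi|^2\le2m+\frac{\theta\Delta}{8\Lambda}.$$

Combining these bounds with (10) and with $2\xi\cdot Y_1\ge-2\Lambda|P\xi|^2-|Y_1|^2/(2\Lambda)$, we find

$$Z\ge\frac{|Y_1|^2}{2\Lambda}-8MX-\frac{3\theta\Delta}4 .$$

If $8MX\le\theta\Delta/4$, the claim follows. Otherwise $m\ge1$ and $X\ge c\Delta$, and it remains to bound the probability that $|Y_1|^2<16\Lambda MX$. On this event, the coordinates of $\xi$ along the $m$ right singular vectors lie in a fixed ellipsoid of volume at most $(C\Lambda MX/m)^{m/2}/\prod\sigma_i$. Since $\prod\sigma_i=(M/2)^me^X$, the density bound gives the probability estimate

$$\Big(\frac{C_1\Lambda}{M}\cdot\frac Xm\Big)^{m/2}e^{-X},$$

with $C_1$ depending only on $\kappa$. For $M\ge C_1\Lambda$, this is at most $e^{-X/2}$. □

**Theorem 1** *Let $(A_1)$ hold, let $a,b\in\mathbb M$ be deterministic, and let $z=u(a,f)$. For every $\varepsilon>0$,*

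$$\mathbb P\big(J_\varepsilon(b,z)-J_\varepsilon(a,z)<c\,\Delta_\varepsilon(a,b)\big)\le C\exp(-c\,\Delta_\varepsilon(a,b)),$$

*where $c$ and $C$ depend only on $\Lambda$ and $\kappa$.*

*Proof* Since $\Gamma+\varepsilon A_b\le\Lambda(\Gamma+\varepsilon A_a)$ and $EKE\le E$, the last term of (5) is at least $\Lambda^{-1}(EH\hat y,H\hat y)_a\ge\Lambda^{-1}|Y|^2$. With $\theta=1/(6\Lambda^4)$, Lemma 1 and (8) give

$$J_\varepsilon(b,z)-J_\varepsilon(a,z)\ge Z+(\xi\cdot W\xi-\operatorname{tr}W)+3\theta\Delta .$$

The nonzero eigenvalues of $T=(R^*E)(H\Pi R)$, with their multiplicities, are those of $H\Pi^2$ and hence of the self-adjoint operator $\Pi H\Pi$. They lie in $[-\Lambda,\Lambda]$, and the sum of their squares is at most $\|\Pi^{1/2}H\|_{HS}^2=\Delta$. Lemma 2 therefore applies to $Z$.

Moreover, $\|W\|\le\Lambda$ and $\|W\|_{HS}^2\le\Delta$. By (9), the second term is at least $-\theta\Delta$ outside an event of probability $Ce^{-c\Delta}$. □

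**Corollary 1** *Let $(A_1)$ hold. If $a,b\in\mathbb M$ are distinct, then the laws of $u(a,f)$ and $u(b,f)$ are mutually singular.*

*Proof* For $\chi\in C_c^\infty(D)$ and a unit vector $e$, the functions $v_n=n^{-1}\chi\sin(ne\cdot x)$ tend weakly to zero in $V$, and

$$(Hv_n,v_n)_a\to\frac12\int_D\chi^2\,he\cdot e\,dx. \tag{11}$$

Since $h\ne0$, the operator $H$ is not compact. As $S$ has dense range, $K$ is injective, and $\Pi$ increases strongly to $I$ when $\varepsilon\downarrow0$. Thus $\Delta_\varepsilon(a,b)\to\infty$, and likewise $\Delta_\varepsilon(b,a)\to\infty$. By Theorem 1, the probability of $\{z:J_\varepsilon(b,z)>J_\varepsilon(a,z)\}$ tends to one under the first law and to zero under the second. □

*Remark 1* For smooth coefficients, smooth domains, and Gaussian white noise, this singularity is contained in [7]. Corollary 1 covers measurable coefficients and arbitrarily smooth, non-Gaussian sources. Pairwise singularity does not by itself give identification, as Section 4 will show.

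## 3 Identification from One Observation

Sobolev, Hölder, and Besov spaces on $D$ are understood as spaces of restrictions. We say that the source has *order* $s>0$ if the following holds with $r=s-1+d/2$:

$(A_2)$ $S$ is bounded from $\ell^2$ to $H^r(D)$, and every $\phi\in C_c^\infty(D)$ equals $St$ for some $t\in\ell^2$ with $|t|\le C\|\phi\|_{H^r(\mathbb R^d)}$.

Such a source has about $s-1$ derivatives, and the flux it generates in a smooth medium has about $s$. Examples are stationary Gaussian fields with spectral density comparable to $(1+|k|^2)^{-r}$. These include Matérn fields of smoothness $s-1$ when $s>1$, and white noise when $d=1$ and $s=1/2$. The Gaussian variables in their Karhunen–Loève expansions may be replaced by uniform ones. Stationarity is not required by $(A_2)$.

Let $\mathbb A\subset\mathbb M$ be compact in $L^\infty$. Its metric entropy $\operatorname{Ent}(\eta)$ is the logarithm of the smallest size of an $\eta$-net of $\mathbb A$ in $L^\infty$. Bounded subsets of $B^\alpha_{p,\infty}(D)$ with $\alpha>d/p$ have entropy $O(\eta^{-d/\alpha})$ [11]. This covers $C^\alpha$, and $H^\alpha$ for $\alpha>d/2$.

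**Definition 1** The set $\mathbb A$ is *identifiable* if there is a Borel set $G\subset V^*$ with $\mu(G)=1$ such that
$$u(a,f)=u(b,g),\quad a,b\in\mathbb A,\quad f,g\in G\quad\Longrightarrow\quad a=b .$$

Set $\varepsilon_n=n^{-2s-d}$. Given data $z_n\in V$, let $a_n\in\mathbb A$ be any point with

$$J_{\varepsilon_n}(a_n,z_n)\le\inf_{b\in\mathbb A}J_{\varepsilon_n}(b,z_n)+1. \tag{12}$$

Finding $a_n$ is a convex problem when $\mathbb A$ is convex. The following is our main result.

**Theorem 2** *Let $(A_1)$ and $(A_2)$ hold, and let $\mathbb A\subset\mathbb M$ be compact in $L^\infty$ with*

$$\operatorname{Ent}(\eta)=o(\eta^{-d/s})\quad\text{as }\eta\to0. \tag{13}$$

*Then there is a Borel set $G$ with $\mu(G)=1$ for which the following hold.*

1. *For every $f\in G$ and every $a\in\mathbb A$, if $\|z_n-u(a,f)\|_V=o(n^{-s})$, then $a_n\to a$ in $L^\infty$. In particular, $\mathbb A$ is identifiable.*

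2. *Suppose that $\mathbb A$ is bounded in $C^\alpha(\overline D)$ with $\alpha>s$, and fix*
$$0<\gamma<\min\Big\{\alpha,\ \frac12,\ \frac{d(\alpha-s)}{2(\alpha+d)}\Big\}.$$
*Then $G$ can be chosen so that, for $f\in G$, $n\ge n_0(f)$, and all $a\in\mathbb A$,*
$$\|z_n-u(a,f)\|_V\le n^{-s-2\gamma}\quad\Longrightarrow\quad\|a_n-a\|_{L^2}\le Cn^{-\gamma}.$$
*Thus a data error $\delta$ leads to a coefficient error $O(\delta^{\gamma/(s+2\gamma)})$.*

The proof requires two lemmas. In this section $\varepsilon=\varepsilon_n$ and $N=n^d$, and constants may also depend on $D$, $k_0$, $k_1$, and $(A_2)$.

Extension to a torus and Fourier series show that the embedding $H^r(D)\subset V^*$ has singular values $O(j^{-(r+1)/d})$. Since $2(r+1)=2s+d$, we have, uniformly in $a\in\mathbb M$,

$$\operatorname{tr}\Pi\le\Psi_\varepsilon(a)\le2\sum_{j\ge1}\log\big(1+C(N/j)^{1+2s/d}\big)\le CN. \tag{14}$$

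Let $Q_j$ be the cubes of the grid $n^{-1}\mathbb Z^d$ that are contained in $D$. Let $P_na$ equal the mean of $a$ on each $Q_j$, and zero elsewhere. Put
$$\operatorname{osc}_n=\sup_{a\in\mathbb A}\|a-P_na\|_{L^2(D)}.$$
The $P_n$ are contractions of $L^2$ that converge strongly to the identity, so $\operatorname{osc}_n\to0$ by compactness. If $\mathbb A$ is bounded in $C^\alpha$, then $\operatorname{osc}_n=O(n^{-\min\{\alpha,1/2\}})$, because the cubes miss a set of volume $O(1/n)$.

**Lemma 3** *For $a,b\in\mathbb A$,*
$$\Delta_\varepsilon(a,b)^{1/2}\ge N^{1/2}\big(c\|a-b\|_{L^2}-C\operatorname{osc}_n\big).$$

*Proof* By the computation in (11), the matrices $\int\nabla\phi\otimes\nabla\phi$, with $\phi\in C_c^\infty((0,1)^d)$, span the symmetric matrices. Fix finitely many $\phi$ for which they form a basis. By rescaling a suitable one to each cube, we obtain $\phi_j\in C_c^\infty(Q_j)$ with

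$$\|\phi_j\|_V=1,\qquad|\nabla\phi_j|\le CN^{1/2},\qquad|\langle A_{P_nh}\phi_j,\phi_j\rangle|\ge cN^{1/2}\|P_nh\|_{L^2(Q_j)}.$$

Put $v_j=A_a^{-1}A_{P_na}\phi_j$ and $Ft=\sum t_jv_j$.

The summands of the vector field $\sum t_j(P_na)\nabla\phi_j$ are smooth and have disjoint supports. Its $H^m(\mathbb R^d)$ norm is therefore at most $Cn^m|t|$, first for integers $m\ge0$ and then, by interpolation, for real $m\ge0$. Taking $m=0$ and $m=r+1$, we see that $A_aFt\in C_c^\infty(D)$ has $V^*$ norm at most $C|t|$ and $H^r$ norm at most $C\varepsilon^{-1/2}|t|$.

By $(A_2)$, $Ft=Rt'$ for some $t'$ with $|t'|\le C|t|$. Hence, for $v\in V$,

$$(Ft,v)_a=(Ft,\Pi v)_a+t'\cdot R^*Ev\le C|t|\,(\Pi v,v)_a^{1/2},$$

where we used $\Pi^2\le\Pi$ and $EKE\le\Pi$. Thus $FF^*\le C\Pi$, and

$$\Delta\ge c\sum_j\|Hv_j\|_a^2\ge c\sum_j\langle A_hv_j,\phi_j\rangle^2 .$$

Since $v_j-\phi_j=A_a^{-1}A_{P_na-a}\phi_j$,

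$$|\langle A_hv_j,\phi_j\rangle-\langle A_{P_nh}\phi_j,\phi_j\rangle|\le CN^{1/2}\big(\|a-P_na\|_{L^2(Q_j)}+\|h-P_nh\|_{L^2(Q_j)}\big).$$

The triangle inequality in $\ell^2$ and the bound $\|h-P_nh\|_{L^2}\le2\operatorname{osc}_n$ give the claim. □

We now make Theorem 1 uniform in both coefficients. Passing from pairwise tests to an estimator through a net is a classical device of Le Cam and Birgé; see [5].

**Lemma 4** *There are $c_0,C_0>0$ with the following property. Let $B\ge1$, let $0<\rho\le1$ satisfy $\rho\ge C_0\operatorname{osc}_n$, and set $\tau=c_0\rho^2$. Then there is a Borel set $\mathcal E\subset V^*$ with*

$$\mu(\mathcal E)\le C_0\exp\big(2\operatorname{Ent}(\tau n^{-s}/B)-\tau N\big) \tag{15}$$

*such that $J_\varepsilon(b,z)>J_\varepsilon(a,z)+\tau N$ whenever*

$$f\notin\mathcal E,\quad\|f\|_{V^*}\le B,\quad a,b\in\mathbb A,\quad\|a-b\|_{L^2}\ge\rho,\quad\|z-u(a,f)\|_V\le\tau n^{-s}.$$

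*Proof* The constants $c$ and $C$ below do not depend on $c_0$, which is chosen small at the end. Take a minimal $\eta$-net of $\mathbb A$, where $\eta=\tau n^{-s}/B$. Let $\mathcal E$ be the set of $f$ for which, with $z'=u(a',f)$, one of the inequalities

$$J_\varepsilon(a',z')\le CN,\qquad J_\varepsilon(b',z')\ge J_\varepsilon(a',z')+c\rho^2N \tag{16}$$

fails for some net points $a',b'$ with $\|a'-b'\|_{L^2}\ge\rho/2$.

With the operators taken at $a'$, we have $q_\varepsilon(a',z')=\xi\cdot R^*ER\xi$, where $0\le R^*ER\le I$ has trace $\operatorname{tr}\Pi$. By (9) and (14), the first inequality fails with probability at most $Ce^{-cN}$. If $C_0$ is large, Lemma 3 gives $\Delta_\varepsilon(a',b')\ge c\rho^2N$. By Theorem 1, the second inequality then fails with probability at most $Ce^{-c\rho^2N}$. A union bound gives (15).

Now let $f,a,b,z$ be as in the statement, and let $a',b'$ be net points within $\eta$ of $a,b$. Then $\|a'-b'\|_{L^2}\ge\rho/2$ and
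$$\|z-z'\|_V\le\tau n^{-s}+C\eta B\le C\tau n^{-s}.$$
Let $(e,e')$ be either $(a,a')$ or $(b,b')$. The quadratic forms of $A_e$ and $A_{e'}$ agree up to a factor $1+C\tau$. By the min–max principle and the concavity of $\psi$, so do $\Psi_\varepsilon(e)$ and $\Psi_\varepsilon(e')$.

Moreover, $\|A_ez-A_{e'}z'\|_{V^*}\le C\tau n^{-s}$ and $\varepsilon^{-1/2}n^{-s}=N^{1/2}$. Since $\Gamma+\varepsilon A_e\ge\varepsilon A_e$, it follows that

$$|q_\varepsilon(e,z)^{1/2}-q_\varepsilon(e',z')^{1/2}|\le C\tau\big(q_\varepsilon(e',z')^{1/2}+N^{1/2}\big).$$

Hence $|J_\varepsilon(e,z)-J_\varepsilon(e',z')|\le C\tau(J_\varepsilon(e',z')+N)$. Together with (16), this yields

$$J_\varepsilon(b,z)-J_\varepsilon(a,z)\ge(1-C\tau)c\rho^2N-C\tau N,$$

which exceeds $\tau N$ when $c_0$ is small. □

*Proof of Theorem 2* Fix an integer $B\ge1$ and a rational $\rho\in(0,1]$. Lemma 4 applies for all large $n$, and (13) gives $\operatorname{Ent}(\tau n^{-s}/B)=o(N)$. The bounds (15) are therefore summable in $n$. By the Borel–Cantelli lemma, almost every $f$ lies in only finitely many of the exceptional sets. Let $G$ consist of those $f$ for which this holds for all $B$ and $\rho$.

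Let $f\in G$ and $a\in\mathbb A$, and choose $B\ge\|f\|_{V^*}$. For large $n$ we have $\tau N\ge1$ and $\|z_n-u(a,f)\|_V\le\tau n^{-s}$. Lemma 4 and (12) then force $\|a_n-a\|_{L^2}<\rho$. Thus $a_n\to a$ in $L^2$, and in $L^\infty$ by compactness. If also $u(a,f)=u(b,g)$ with $g\in G$ and $b\in\mathbb A$, the same sequence converges to $b$. This proves the first assertion.

For the second, take $\rho=c_0^{-1/2}n^{-\gamma}$, so that $\tau=n^{-2\gamma}$. For large $n$, we have $C_0\operatorname{osc}_n\le\rho\le1$. For fixed $B$, the entropy in (15) is $O(n^{(s+2\gamma)d/\alpha})$, whereas $\tau N=n^{d-2\gamma}$. The choice of $\gamma$ makes the latter exponent larger, and the same argument applies. □

The set $G$ does not depend on the coefficient, which allows the coefficient to be random.

**Corollary 2** *Under the assumptions of Theorem 2, there is a Borel map $\Phi:V\to\mathbb A$ with the following property. If $(a,f)$ is any random pair such that $a\in\mathbb A$ almost surely and the law of $f$ is absolutely continuous with respect to $\mu$, then*
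$$a(\omega,\cdot)=\Phi(u(\omega,\cdot))\quad\text{almost surely}.$$
*In particular, among such pairs, the law of $u$ determines the joint law of $(a,f)$.*

*Proof* The functional $J_\varepsilon$ is continuous on $\mathbb A\times V$. Fix a dense sequence in $\mathbb A$, and let $\Phi_n(z)$ be its first term that satisfies (12) with $z_n=z$. Let $\Phi=\lim\Phi_n$ where the limit exists, and let $\Phi$ be constant elsewhere. This map is Borel. Since $f\in G$ almost surely, Theorem 2 gives $a=\Phi(u)$, and hence $f=A_{\Phi(u)}u$. □

*Remark 2* Condition (13) holds for every compact subset of a finite-dimensional subspace of $L^\infty$. It thus covers affine finite-dimensional noise models, of the kind suggested in [14], even with discontinuous modes. Identifiability also passes to increasing countable unions, by intersecting the sets $G$. Hence the set of all positive definite fields in $\bigcup_{\alpha>s}C^\alpha(\overline D)$ is identifiable, without a priori bounds.

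## 4 Sharpness of the Entropy Condition

**Theorem 3** *Let $(A_1)$ and $(A_2)$ hold, with $f$ centered Gaussian, and let $0<\alpha<s$.*

1. *For every $\delta>0$, there is a convex compact set $\mathbb A\subset\mathbb M$ that is bounded in $C^\alpha$, satisfies $\operatorname{Ent}(\eta)\le\delta\eta^{-d/s}$ for small $\eta$, and is not identifiable.*

2. *If $D$ is the unit ball and $s>d\ge2$, there is a convex compact set $\mathbb A\subset\mathbb M$ of scalar coefficients that satisfies $\operatorname{Ent}(\eta)=O(\eta^{-d/\alpha})$ and is not identifiable.*

*Proof* We use standard facts on Gaussian measures [6]. By $(A_2)$ and the Cameron–Martin theorem, translations by elements of $C_c^\infty(D)$ preserve $\mu$-null sets.

We also claim that $f\in B^{s-1}_{p,\infty}(D)$ almost surely for $2\le p<\infty$. By $(A_2)$, $f$ is the restriction of $\tilde S\xi$, where $\tilde S$ maps $\ell^2$ boundedly into $H^r$ of a large torus. The $j$th Littlewood–Paley block $f_j$ of $\tilde S\xi$ has pointwise variance $O(2^{-2j(s-1)})$. Thus the variables $X_j=2^{j(s-1)}\|f_j\|_{L^p}$ have bounded means. By Bernstein's inequality, $X_j$ is $C2^{-jd/p}$-Lipschitz in $\xi$. The Gaussian Poincaré inequality gives $\sum\operatorname{Var}X_j<\infty$, so $\sup_jX_j<\infty$ almost surely, as claimed.

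Set $\bar k=(k_0+k_1)/2$.

*Part 1.* Choose $p\ge2$ with $s-d/p>\alpha$, a closed ball $U\subset D$, and a nonzero smooth function $\chi$ supported in the interior of $U$. By interior regularity, $z=u(\bar kI,f)$ is almost surely locally in $B^{s+1}_{p,\infty}$. In particular, $\nabla z$ is continuous.

For large $\lambda$, we have $\partial_1z\ge1-\lambda$ on $U$ with positive probability. Translate $f$ by $A_{\bar kI}v$, where $v\in C_c^\infty(D)$ equals $\lambda x_1$ on $U$. This shows that $\partial_1z\ge1$ on $U$ with positive probability. On that event, $\chi/\partial_1z\in B^s_{p,\infty}$, because this space is an algebra that is stable under composition with smooth functions vanishing at zero [21]. Hence, for some $M$, the set

$$O=\{f:\ \partial_1z\ge1\text{ on }U,\ \ \|\chi/\partial_1z\|_{B^s_{p,\infty}}\le M\}$$

has positive measure. Define

$$\mathbb A=\{\bar kI+\vartheta\,e_1\otimes e_1:\ \operatorname{supp}\vartheta\subset U,\ \|\vartheta\|_{B^s_{p,\infty}}\le t\}.$$

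This set is convex, compact in $L^\infty$, and bounded in $C^\alpha$. Its entropy is at most $C(t/\eta)^{d/s}$ for $\eta\le t$. For small $t$, it lies in $\mathbb M$ and obeys the required entropy bound.

Let $\mu(G)=1$. By the Cameron–Martin theorem, there is $f\in O\cap G$ such that $g=f-(t/M)\partial_1\chi$ also belongs to $G$. Set

$$b=\bar kI+\frac tM\,\frac{\chi}{\partial_1z}\,e_1\otimes e_1\in\mathbb A .$$

Then $b\nabla z=\bar k\nabla z+(t/M)\chi e_1$. Therefore $u(b,g)=z=u(\bar kI,f)$, although $b\ne\bar kI$.

*Part 2.* Choose a noninteger $\nu$ with $\max\{\alpha,d\}<\nu+1<s$. Almost surely, $f\in C^\nu(\overline D)$. Define

$$(\mathcal Tf)(x)=\int_0^1t^{d-1}f(tx)\,dt,\qquad\text{so that}\qquad x\cdot\nabla\mathcal Tf+d\,\mathcal Tf=f. \tag{17}$$

Whenever $\mathcal Tf\in\mathbb M$, this identity says that $u(\mathcal Tf,f)=(1-|x|^2)/2$.

There is $\phi\in C_c^\infty(D)$ with $k_0<\mathcal T\phi<k_1$ on $\overline D$: take $d\bar k$ times a cutoff equal to one on most of $D$. Uniform neighborhoods of zero, and hence of $\phi$, have positive $\mu$-measure. So, for some $M$,
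$$O=\{f:\ \|f\|_{C^\nu}\le M,\ k_0\le\mathcal Tf\le k_1\}$$
has positive measure. The set $\mathbb A=\mathcal T(O)$ is convex and compact. Every set of full measure contains two distinct elements of $O$. By (17), they give distinct coefficients and the same solution. Thus $\mathbb A$ is not identifiable.

It remains to estimate the entropy. By Jackson's theorem, each $f\in O$ is a sum of polynomials $p_j$ of degree at most $2^j$ with $\|p_j\|_\infty\le C2^{-j\nu}$. The polynomials $\mathcal Tp_j$ obey the same degree bound, and (17) gives
$$|\mathcal Tp_j|+|x\cdot\nabla\mathcal Tp_j|\le C2^{-j\nu}.$$

Let $\eta$ be small and $L=\eta^{-1/(\nu+1)}$. On $|x|\le\eta$, replace the Lipschitz function $\mathcal Tf$ by a constant. On $|x|>\eta$, keep the terms with $2^j\le L$ and discard those with $2^{-j\nu}\le\eta$. For each remaining $j$, divide this annulus into $O(\eta^{-1}2^{-j\nu}\log(1/\eta))$ shells of logarithmic width at most $\eta2^{j\nu}$. On each shell, replace $\mathcal Tp_j$ by the radially constant extension of its values on the outer sphere. This costs $O(\eta)$ for each $j$, so the total error is $O(\eta\log(1/\eta))$.

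On a sphere, the polynomials of degree at most $2^j$ form a space of dimension $O(2^{j(d-1)})$. Since $\nu>d-1$, all the approximants lie in one linear space of dimension at most

$$C\Big(L^d+\eta^{-1}\log(1/\eta)\sum_{2^j>L}2^{j(d-1-\nu)}\Big)\le CL^d\log(1/\eta).$$

Covering a ball of this space shows that $\operatorname{Ent}(\eta)$ is at most $\eta^{-d/(\nu+1)}$ times a power of $\log(1/\eta)$. This is $O(\eta^{-d/\alpha})$. □

## 5 Stochastic Approximation for the Source-Free Functional

By (7), the trace term in (3) never has to be evaluated, because its derivative is an expectation over simulated sources. The same device is used in stochastic maximum likelihood [23].

Let $\mathcal X$ be a separable Hilbert space of symmetric matrix fields, compactly embedded in $L^\infty$. Let $\mathbb A\subset\mathbb M$ be nonempty, closed, bounded, and convex in $\mathcal X$. Condition (13) holds, for example, if $\mathcal X=H^m$ with $m>\max\{s,d/2\}$. Fix $\varepsilon$ and the measurement $z$, and identify $g_{a,z}$ with its Riesz representative in $\mathcal X$.

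**Algorithm 1** Choose $b_1\in\mathbb A$ and steps $\alpha_i>0$ with $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. At step $i$, simulate an independent source $f_i$ with law $\mu$, and set

$$b_{i+1}=P_{\mathbb A}\big[b_i-\alpha_i\big(g_{b_i,z}-g_{b_i,u(b_i,f_i)}\big)\big],\qquad\bar b_i=\frac{\sum_{j\le i}\alpha_jb_j}{\sum_{j\le i}\alpha_j}.$$

This is the projected scheme of [14], applied to (3) and averaged as in [17].

**Proposition 1** *Under $(A_1)$, $J_\varepsilon(\bar b_i,z)\to\min_{\mathbb A}J_\varepsilon(\cdot,z)$ almost surely. In particular, for $\varepsilon=\varepsilon_n$ and $z=z_n$, the averages eventually satisfy (12).*

*Proof* By Lemma 1, the conditional mean of the search direction is a subgradient of $J_\varepsilon(\cdot,z)$ at $b_i$. Its conditional second moment is bounded, because $\|g_{a,v}\|_{\mathcal X}\le C_\varepsilon(1+\|v\|_V^2)$ and $\mathbb E\|f\|_{V^*}^4<\infty$. For a minimizer $b_*$, nonexpansiveness of the projection gives

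$$\mathbb E\|b_{i+1}-b_*\|_{\mathcal X}^2\le\mathbb E\|b_i-b_*\|_{\mathcal X}^2-2\alpha_i\mathbb E\big[J_\varepsilon(b_i,z)-J_\varepsilon(b_*,z)\big]+C\alpha_i^2 .$$

Summing shows that $\sum\alpha_i(J_\varepsilon(b_i,z)-J_\varepsilon(b_*,z))<\infty$ almost surely. The claim follows from convexity and $\sum\alpha_i=\infty$. □

## 6 Concluding Remarks

The convexity of the MOLS approach survives when the realized source is replaced by its mean and covariance. Under $(A_1)$, $(A_2)$, and (13), one solution then determines the realized coefficient, and with it the realized source.

Some questions remain open. The counterexamples in Theorem 3 use coefficients that depend on the source, and we have not determined whether independence lowers the threshold. For scalar coefficients with $d\ge2$, we proved optimality of the entropy exponent only on a ball with $s>d$, and we do not claim that the Hölder condition $\alpha>s$ is necessary there. Nor do we claim that the stability exponent in Theorem 2 is optimal.

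Finally, Lemma 1 and Theorem 1 use only that $A_a$ is bounded, symmetric, uniformly coercive, and linear in $a$. They therefore also hold for the elasticity and plate models mentioned in [14]. Extending Theorem 2 to these models requires analogues of (14) and Lemma 3.
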